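# Sharp Limits of Sampling-Based Reachability: Dimension and Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Tabbara, Sibai and Mallada bounded the number of independent trajectory endpoints needed to recover a reachable set within Hausdorff distance $r$. In their model the initial set is $(\kappa,\lambda)$-standard with volume radius $R$, the vector field has one-sided Lipschitz constant $\mu$, and the sampling density is at least $\rho$ times the uniform one. Their bounds differ by $2\cdot4^n$ and a logarithm at fine accuracies, and they leave open a matching lower bound at coarse accuracies. We close both gaps for the small values of $\kappa$ they consider, on a sufficiently large state domain. Let $s=2e^{-\mu T}r$ and $M=\kappa^{-1}(R/\min\{s,\lambda\})^n$. For $s\le\lambda$, the minimax sample complexity at confidence $1-\delta$ is
$$(1+o(1))\,\frac M\rho\Bigl[\log\frac M\delta+\frac n2\log n\Bigr]$$
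as $M\to\infty$, uniformly in the dimension $n$ and the other parameters. Thus the coupon-collector count $(M/\rho)\log(M/\delta)$ can fall short by a factor of order $\log n$, for every estimator. Once $s$ exceeds $\lambda$ by a fixed factor, the extra term disappears and the coupon-collector count has the correct order. We also extend the fine-accuracy lower bound to every $\kappa<1/2$, and show that the coarse-accuracy formula fails exponentially for corners wider than a right angle.

## I. Introduction

A sampling-based reachability method simulates finitely many trajectories and builds a set estimate from their endpoints. Guarantees for such methods have concerned the probability mass that is missed [4] or the distance to the convex hull of the reachable set [3]. Liu et al. [1], [2] studied the Hausdorff distance to the reachable set itself. In the notation of the abstract, and for $s\le\lambda$, the main theorems of [1] place the minimax sample complexity $N^*$ in the range
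$$\frac{M}{2\rho}\log\frac1{2\delta}\ \le\ N^*\ \le\ \Bigl\lceil\frac{4^nM}{\rho}\log\frac{8^nM}{\delta}\Bigr\rceil .$$
The lower bound requires $\kappa\le\kappa_n$, where $\kappa_n$ is exponentially small in $n$. The open problems listed in [1] include this restriction, the exponential gap, and the lack of a matching lower bound when the accuracy is coarser than $\lambda$.

Two other lines of work are relevant. In support estimation, the union-of-balls estimator is due to Devroye and Wise [5]. Rates under standardness appear in [6], [7], and sharp coverage thresholds for a fixed smooth or polytopal domain appear in [8]. Balakrishnan et al. [9] obtained logarithmic factors in minimax lower bounds by hiding one missing component among many, a device we reuse.

In covering theory, Dumer [10] covered high-dimensional spheres with density $(\frac12+o(1))n\log n$. Bukh et al. [11] showed that this density is the threshold for covering suitable tori by random balls. We borrow the two-level net of [10], [11] and the small-overlap idea behind the lower bound of [11].

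These covering arguments do not settle our problem. Their upper bound uses homogeneity: unit balls whose centers are $o(n^{-1/2})$ apart nearly coincide in volume. A standard set may fill an exponentially small part of each ball, so such balls need not nearly coincide in probability. Their lower bound shows that a covering fails, whereas we must show that every estimator fails.

*Contributions.*

- **Sample complexity.** We prove the covering bound with the term $\frac n2\log n$ for every standard set (Theorem 1). Homogeneity is replaced by the monotonicity of the first moment of a ball as a function of its center.
- **Unavoidability.** We construct standard sets on which every estimator needs the same number of samples, including the leading constant (Theorem 2, Corollary 1). A second construction covers every $\kappa<1/2$.
- **Saturation.** For $\kappa\le\kappa_n$ we prove a matching lower bound at coarse accuracies (Theorem 3). For wider corners we find a strictly smaller exponential rate (Proposition 1).

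*Notation.* We write $|A|$ for Lebesgue measure, $\#A$ for cardinality and $d_H$ for Hausdorff distance. Closed and open Euclidean balls are $\mathcal B_u(x)$ and $\mathring{\mathcal B}_u(x)$, with $\mathcal B_u=\mathcal B_u(0)$. The unit ball of $\mathbb R^n$ has volume $\omega_n$. A set is $u$-separated if its points are at mutual distance at least $u$. The balls of radius $u$ around a maximal $u$-separated subset of $A$ cover $A$. A circular cone of half-angle $\alpha$ fills the fraction
$$\vartheta_n(\alpha)=\int_0^\alpha\sin^{n-2}\phi\,d\phi\Big/\int_0^\pi\sin^{n-2}\phi\,d\phi$$
of any ball centered at its apex, and $\kappa_n:=\vartheta_n(\pi/4)$. Throughout, $n\ge2$.

## II. Preliminaries and Problem Statement

We use the model of [1]. The system $\dot x=F(x)$ evolves on $\mathcal X\subseteq\mathbb R^n$ and has time-$T$ map $\varphi_T$. The target is $S_T=\varphi_T(S_0)$. The data are $Y_i=\varphi_T(X_i)$, where $X_1,\dots,X_N$ are i.i.d. with law $P_0$.

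**Definition 1 (Standard set).** A compact set $S\subset\mathbb R^n$ is $(\kappa,\lambda)$-standard if $|S\cap\mathcal B_u(x)|\ge\kappa\omega_nu^n$ for all $x\in S$ and $0<u\le\lambda$.

**Definition 2 (Problem family).** For $R,\lambda>0$, $\mu\in\mathbb R$ and $\kappa,\rho\in(0,1]$, the family $\mathscr F$ consists of the triples $(S_0,F,P_0)$ with the following properties.

1. $S_0\subset\mathcal X$ is $(\kappa,\lambda)$-standard, $|S_0|=\omega_nR^n$ and $|\partial S_0|=0$.
2. $F$ is continuous and $\langle F(x)-F(y),x-y\rangle\le\mu\|x-y\|^2$ on $\mathcal X$. Solutions from $S_0$ exist, are unique, and stay in $\mathcal X$ up to time $T$.
3. $P_0$ has support $S_0$ and a density that is at least $\rho/|S_0|$ almost everywhere on $S_0$.

An estimator is a measurable closed-set-valued function $\widehat S_N$ of the endpoints. It may depend on $r$, $T$ and the parameters of the family. The *minimax sample complexity* $N^*=N^*(r,\delta)$ is the least $N$ for which some estimator satisfies
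$$\mathbb P\bigl(d_H(S_T,\widehat S_N)\le r\bigr)\ge1-\delta\quad\text{for every instance in }\mathscr F.\tag{1}$$

All our bounds are expressed through
$$s:=2e^{-\mu T}r,\qquad \ell:=\min\{s,\lambda\},\qquad M:=\frac1\kappa\Bigl(\frac R\ell\Bigr)^n,\qquad p:=\frac\rho M .$$
We call $s\le\lambda$ the *fine regime* and $s>\lambda$ the *saturated regime*. The upper bound of [1] changes form later, at $s=4\lambda$.

Lower bounds need a condition that leaves room for hard instances. Ours is
$$\lambda\le\frac R{10},\qquad \kappa\le\frac12\Bigl(1-\frac\lambda R\Bigr)^{2n}.\tag{2}$$

**Remark 1 (Range of parameters).** Condition (2) contains the range $\lambda\le3R/32$, $\kappa\le\kappa_n$ of [1]. Indeed, substitute $\phi/2$ for $\phi$ in the numerator of $\vartheta_n(\pi/4)$ and use $\sin(\phi/2)\le\sin\phi/\sqrt2$ on $[0,\pi/2]$. This gives
$$\kappa_n\le\tfrac12\,2^{-n/2}\le\tfrac12(0.9)^{2n}.\tag{3}$$
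Condition (2) also admits every $\kappa<1/2$ when $\lambda/R$ is small. For $\kappa\ge1/2$ the family is empty, since Definition 1 fails at a point of $S_0$ farthest from the origin.

## III. Reachable Set Approximation in the Fine and Saturated Regimes

### A. Local Mass and Overlap Bounds

The upper bounds are attained by the union of balls $\widehat S^{\,r}_N:=\bigcup_{i\le N}\mathcal B_r(Y_i)$. The first lemma, a variant of the mass and covering estimates of [1], reduces its analysis to covering $S_0$.

**Lemma 1 (Reduction to the initial set).** Every instance in $\mathscr F$ has the following properties.

(i) $P_0(\mathcal B_{u\ell}(x))\ge pu^n$ for $x\in S_0$ and $0<u\le1$.

(ii) For $0<\gamma\le2$, a $\gamma\ell$-separated subset of $S_0$ has at most $M(2/\gamma)^n$ points.

(iii) If $S_0\subseteq\bigcup_i\mathcal B_s(X_i)$, then $d_H(S_T,\widehat S_N^{\,r})\le r$.

*Proof.* See Appendix A-A.

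To lose only a small fraction of the mass in (i), a net must have mesh of order $\ell/n$. A union bound over such a net costs $n\log n$. The next lemma halves this cost. It shows that, for any measure, roughly $n^{n/2}$ balls represent all the light balls of the net in a bounded region.

**Lemma 2 (Representatives of light balls).** Let $P$ be a probability measure on $\mathbb R^n$, and let $p>0$, $0<\gamma\le\frac14$ and $0<\eta\le1$. Let $Z$ be a finite subset of a ball of radius $2$, with $P(\mathcal B_{1-\gamma}(z))\le2p$ for all $z\in Z$. Then there is $Z'\subseteq Z$ with
$$\#Z'\le\bigl(25/\sqrt{2\gamma\eta}\bigr)^{n+1}$$
such that every $z\in Z$ has a representative $z'\in Z'$ satisfying
$$P\bigl(\mathcal B_{1-2\gamma}(z')\setminus\mathcal B_{1-\gamma}(z)\bigr)\le\eta p/2 .$$

*Proof.* See Appendix A-A.

### B. Sample Complexity Bounds

**Theorem 1 (Sampling upper bound).** Let $r>0$ and $\delta\in(0,1)$. The estimator $\widehat S_N^{\,r}$ satisfies (1) under either of the following conditions.

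1. *Any accuracy:* for some $\varepsilon\in(0,\frac12]$,
$$N\ge\frac{M}{(1-\varepsilon)^2\rho}\Bigl[\log\frac M\delta+\Bigl(\frac12+\varepsilon\Bigr)n\log n+\frac{7n}\varepsilon\log\frac1\varepsilon\Bigr].\tag{4}$$
2. *Saturated regime:* for some $\tau\in(0,2]$, we have $s\ge(1+\tau)\lambda$ and
$$N\ge\frac M\rho\Bigl[\log\frac M\delta+n\log\frac2\tau\Bigr].\tag{5}$$

*Proof.* See Appendix A-B.

The next two theorems apply to all estimators.

**Theorem 2 (Minimax lower bound, fine regime).** Assume (2), $s\le\lambda$ and $\delta\in(0,\frac12]$. Let $R\le\Lambda\le R\kappa^{-1/n}$, and suppose that $\mathcal X$ contains a closed ball of radius $3\Lambda\max\{1,e^{\mu T}\}$.

1. We have
$$N^*\ge\Bigl(\frac M\rho-1\Bigr)\log\frac{\max\{8,(R/(10s))^n\}-1}{12\delta}.\tag{6}$$
2. For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that $\kappa\le1/C_\varepsilon$ implies
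$$N^*\ge(1-\varepsilon)\frac M\rho\Bigl[\log\frac{(\Lambda/s)^n}{\delta}+\frac n2\log\frac n{\log n}-C_\varepsilon n\Bigr].\tag{7}$$

*Proof.* See Appendix A-D.

**Remark 2 (The state domain).** With $\Lambda=R$, the domain condition is that of [1]. The term $\frac n2\log n$ is therefore already necessary under their hypothesis. With $\Lambda=R\kappa^{-1/n}$ we have $(\Lambda/s)^n=M$. The larger domain serves only to add $\log(1/\kappa)$ to the bracket.

**Theorem 3 (Minimax lower bound, saturated regime).** Let $\mathcal X=\mathbb R^n$, $\lambda\le R/10$, $\kappa\le\kappa_n$, $s\ge\lambda$ and $\delta\in(0,\frac12]$. Set $J=\lfloor M\rfloor$ if $\kappa\le2^{-n}$, and $J=\lfloor M/2\rfloor$ otherwise. Then
$$N^*\ge\Bigl(\frac J\rho-1\Bigr)\log\frac{J-1}{12\delta}.\tag{8}$$

*Proof.* See Appendix A-E.

Together, the three theorems give the main result.

**Corollary 1 (Minimax sample complexity).** Let $\mathcal X=\mathbb R^n$ and $\delta\in(0,\frac12]$, and assume (2).

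1. *Fine regime.* If $s\le\lambda$, then $N^*$ is within absolute constant factors of
$$\frac M\rho\Bigl[\log\frac M\delta+\frac n2\log n\Bigr].\tag{9}$$
The ratio of $N^*$ to (9) tends to $1$ as $M\to\infty$, uniformly over all parameters with $\kappa\le\kappa_n$, including $n$. For fixed $n$ it does so uniformly over the whole range (2).
2. *Saturated regime.* If $\kappa\le\kappa_n$ and $s\ge(1+\tau)\lambda$ with $\tau>0$, then $N^*$ is within factors depending only on $\tau$ of
$$\frac M\rho\log\frac M\delta.\tag{10}$$
If $\kappa\le2^{-n}$ and $s\ge3\lambda$, the ratio tends to $1$ uniformly as $M\to\infty$.

*Proof.* See Appendix A-F.

**Remark 3 (A drop at the standardness scale).** Suppose that $\kappa\le\kappa_n$ and $\log(M/\delta)=O(n)$. Then $N^*$ falls by a factor of order $\log n$ between $s=\lambda$ and $s=1.01\lambda$, although $M$ is constant on this interval. Hence $M$, $\rho$ and $\delta$ alone do not determine the order of $N^*$.

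Some restriction on $\kappa$ is necessary in Theorem 3. The next result shows that the half-angle $\pi/4$ defining $\kappa_n$ cannot be increased.

**Proposition 1 (Wide corners).** Let $\mathcal X=\mathbb R^n$. Fix $\alpha\in(\pi/4,\pi/2)$, $\rho$, $\delta\le\frac12$, and $R,\lambda$ with $2R\cos\alpha>\lambda$. Let $\kappa=\vartheta_n(\alpha)$. For every $\varepsilon>0$ there is an integer $k$ such that, for all large $n$ and all $s\ge3k\lambda$,
$$\frac{2R\cos\alpha}\lambda\ \le\ (N^*)^{1/n}\ \le\ (1+\varepsilon)\frac{2R\cos\alpha}\lambda .$$

*Proof.* See Appendix A-E.

Here $M^{1/n}\to R/(\lambda\sin\alpha)$. The true exponential base is therefore smaller than that of (10) by the factor $\sin2\alpha$.

Table I compares our results with those of [1].

**Table I.** Bounds on $\rho N^*/M$ for $\mathcal X=\mathbb R^n$, $\kappa\le\kappa_n$ and $\lambda\le3R/32$, ignoring rounding.

| Regime | Lower bound of [1] | Upper bound of [1] | Corollary 1 |
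|---|---|---|---|
| $s\le\lambda$ | $\frac12\log\frac1{2\delta}$ | $4^n\log\frac{8^nM}\delta$ | $(1+o(1))\bigl[\log\frac M\delta+\frac n2\log n\bigr]$ |
| $s>4\lambda$ | $\frac12(\lambda/s)^n\log\frac1{2\delta}$, if $s<R/8$ | $\log\frac{2^nM}\delta$ | $\Theta\bigl(\log\frac M\delta\bigr)$ |

## IV. Conclusions and Open Problems

In the fine regime, a union of balls around the endpoints is asymptotically minimax, uniformly in the dimension for $\kappa\le\kappa_n$. Its cost is the sum of a coupon-collector term and a covering term $\frac n2\log n$. Only the first survives saturation.

Several questions remain. For $\kappa\le\kappa_n$ and $s/\lambda\downarrow1$ as $n\to\infty$, our bounds determine $N^*$ only within a factor $O(\log n)$. If $n\to\infty$ with $\kappa$ bounded below, we locate the limiting ratio of $N^*$ to (9) only in $[\frac23,1]$. For wide corners in the saturated regime we obtain only the exponential rate as $s/\lambda\to\infty$. Finally, our lower bounds concern the worst case under i.i.d. sampling. We do not address adaptive sampling or the anisotropic refinements proposed in [1].

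## Appendix A. Proofs for Section III

### A. Mass and Overlap

*Proof of Lemma 1.* For $x\in S_0$ and $u\le1$, standardness gives $|S_0\cap\mathcal B_{u\ell}(x)|\ge u^n|S_0|/M$. The density bound then gives (i). The balls of radius $\gamma\ell/2$ around a $\gamma\ell$-separated set have disjoint interiors, which gives (ii).

For (iii), the difference $\Delta$ of two trajectories satisfies $\frac d{dt}\|\Delta\|^2\le2\mu\|\Delta\|^2$. Hence $\varphi_T$ is $e^{\mu T}$-Lipschitz on $S_0$. Every point of $S_T$ is then within $e^{\mu T}s=2r$ of an endpoint, and so within $r$ of $\widehat S_N^{\,r}$. Conversely, every point of $\widehat S_N^{\,r}$ is within $r$ of some $Y_i\in S_T$. ∎

The next proof parametrizes a monotone relation by the sum of its coordinates, as in Minty [12]. The resulting square-root saving is analogous to the one in Dudley's approximation of convex bodies [13].

*Proof of Lemma 2.* Translate so that $Z\subseteq\mathcal B_2$. Put $B_z=\mathcal B_{1-\gamma}(z)$ and $f_z(y)=(1-\gamma)^2-\|y-z\|^2$, so that $B_z=\{f_z\ge0\}$. Define two vectors in $\mathbb R^{n+1}$:
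$$a(z)=(2z,-\|z\|^2),\qquad b(z)=\frac1p\int_{B_z}(y,1)\,dP(y).$$
Since $f_z(y)-f_{z'}(y)=\langle a(z)-a(z'),(y,1)\rangle$, we have
$$\langle a(z)-a(z'),\,b(z)-b(z')\rangle=\frac1p\int(f_z-f_{z'})(\mathbf 1_{B_z}-\mathbf 1_{B_{z'}})\,dP .$$
The integrand is nonnegative everywhere. On $\mathcal B_{1-2\gamma}(z')\setminus B_z$ it is at least $\gamma$, because there $f_z<0$ and $f_{z'}\ge\gamma(2-3\gamma)\ge\gamma$. Using $\langle x,y\rangle\le\frac14\|x+y\|^2$, we obtain
$$P\bigl(\mathcal B_{1-2\gamma}(z')\setminus B_z\bigr)\le\frac p{4\gamma}\bigl\|(a+b)(z)-(a+b)(z')\bigr\|^2.\tag{11}$$

For $z\in Z$ we have $\|a(z)\|\le\sqrt{32}$ and $\|b(z)\|\le2\sqrt{10}$, so $\|(a+b)(z)\|\le12$. Let $\zeta=\sqrt{2\gamma\eta}\le1$. Choose a maximal $Z'\subseteq Z$ whose points have images under $a+b$ at mutual distance at least $\zeta$. Comparing volumes gives $\#Z'\le(1+24/\zeta)^{n+1}\le(25/\zeta)^{n+1}$. By maximality, each $z\in Z$ has a $z'\in Z'$ for which the right side of (11) is at most $p\zeta^2/(4\gamma)=\eta p/2$. ∎

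### B. Upper Bound

*Proof of Theorem 1.* For case 2, take a maximal $\tau\lambda$-separated subset of $S_0$. By Lemma 1 it has at most $M(2/\tau)^n$ points, and the ball of radius $\lambda$ around each has mass at least $p$. All these balls contain a sample except with probability $M(2/\tau)^ne^{-Np}\le\delta$. Lemma 1(iii) then applies.

For case 1, rescale so that $\ell=1$, and put
$$\gamma=\frac\varepsilon{2n},\qquad\eta=\varepsilon^{1/\varepsilon},\qquad G=\Bigl(\frac{9n}\varepsilon\Bigr)^n,\qquad E=\frac1\varepsilon\log\frac1\varepsilon\ge2\log2 .$$
Take a maximal $\gamma$-separated subset of $S_0$, called the net. By Lemma 1(iii), it suffices that $B_z=\mathcal B_{1-\gamma}(z)$ contain a sample for every net point $z$.

By Lemma 1(ii), at most $M$ balls of radius $2$ cover $S_0$. They split the net into at most $M$ groups, each with at most $(1+4/\gamma)^n\le G$ points. Call $z$ *heavy* if $P_0(B_z)>2p$, and *light* otherwise.

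*Heavy points.* Condition (4) gives
$$2Np\ge2\log(M/\delta)+n\log n+14nE\ge\log(2MG/\delta).$$
So some heavy ball is empty with probability at most $MGe^{-2Np}\le\delta/2$.

*Light points.* Apply Lemma 2 to the light points of each group. Fix a representative $z'$, and let $K$ be the number of samples in $\mathcal B_{1-2\gamma}(z')$. This ball has mass at least $(1-\varepsilon/n)^np\ge(1-\varepsilon)p\ge p/2$. If $z'$ represents $z$, a sample conditioned to lie in this ball therefore misses $B_z$ with probability at most $\eta$.

Condition on $K$. The probability that some ball represented by $z'$ is empty is at most
$$\mathbb E\min\{1,G\eta^K\}\le G^\varepsilon\,\mathbb E\,\eta^{\varepsilon K}=G^\varepsilon\,\mathbb E\,\varepsilon^K\le G^\varepsilon e^{-(1-\varepsilon)^2Np}.$$
There are at most $M\bigl(25\sqrt{n/(\varepsilon\eta)}\bigr)^{n+1}$ representatives. The total probability is thus at most $\delta/2$, provided that $(1-\varepsilon)^2Np$ exceeds $\log(M/\delta)+(\frac12+\varepsilon)n\log n$ by at least
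$$\log2+(n+1)\log25+\tfrac12\log n+\varepsilon n\log\frac9\varepsilon+\frac{n+1}2(1+\varepsilon)E .$$
The first four terms sum to at most $6.9n\le5nE$, and the last is at most $\frac98nE$. Hence (4) suffices. ∎

### C. Testing and Perforation Lemmas

Each hard instance is obtained by removing one hole from a common set. The holes are grouped into classes, and holes in the same class may overlap.

**Lemma 3 (Hidden hole).** Let $\Omega\subseteq\mathcal B_\varrho$, and suppose that $\mathcal X$ contains a closed ball of radius $\varrho\max\{1,e^{\mu T}\}$. Let $\Theta_1,\dots,\Theta_J$, $J\ge2$, be disjoint nonempty finite index sets. For each index $\theta$ let $H_\theta\subset\Omega$ have volume $v>0$. Assume the following.

(a) Each $S_\theta=\Omega\setminus H_\theta$ is $(\kappa,\lambda)$-standard, with volume $\omega_nR^n$ and null boundary.

(b) Holes from different classes are disjoint, and $C=\Omega\setminus\bigcup_\theta H_\theta$ has positive volume.

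(c) Each $H_\theta$ contains a point at distance greater than $s$ from $S_\theta$.

Put $q=\rho v/(\omega_nR^n)$ and
$$\Gamma=\max_j\max_{\theta\in\Theta_j}\frac1{\#\Theta_j}\sum_{\theta'\in\Theta_j}e^{-Nq|H_{\theta'}\setminus H_\theta|/v}\le1 .$$
If an estimator satisfies (1) with $\delta\le\frac12$, then
$$(J-1)(1-q)^N\le12\,\delta\,\Gamma.\tag{12}$$
In particular,
$$N\ge\Bigl(\frac1q-1\Bigr)\log\frac{J-1}{12\delta}.\tag{13}$$

*Proof.* Take the center of the ball in $\mathcal X$ as the origin, and let $F(x)=\mu x$. Define the finite measure
$$\nu(A)=\rho\,\frac{|A\cap\Omega|}{\omega_nR^n}+(1-\rho)\frac{|A\cap C|}{|C|}.$$
It has total mass $1+q$ and gives mass $q<1$ to each hole. Its restriction $P_\theta$ to $S_\theta$ is a probability measure, with support $S_\theta$ by standardness. Thus $(S_\theta,F,P_\theta)\in\mathscr F$.

The endpoints $Y_i=e^{\mu T}X_i$ are the same function of the initial states in every instance. By (b) and (c), targets from different classes are at Hausdorff distance greater than $e^{\mu T}s=2r$. An estimate can therefore be $r$-accurate for at most one class.

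Let $e_\theta(x_1,\dots,x_N)$ be the indicator that no $x_i$ lies in $H_\theta$. It is the density of $P_\theta^N$ with respect to $\nu^N$. Let $V_j$ be the average of $e_\theta$ over $\Theta_j$, and let $V=\sum_jV_j$, so that $\int V\,d\nu^N=J$. Averaging (1), first within classes and then over classes, gives
$$1-\delta\le\frac1J\int\max_jV_j\,d\nu^N .$$
By Cauchy–Schwarz, with the convention $0/0=0$,
$$(1-\delta)^2\le\frac1J\int\frac{\sum_jV_j^2}V\,d\nu^N=1-\frac1J\sum_{i\ne j}\int\frac{V_iV_j}V\,d\nu^N.\tag{14}$$

Fix $\theta\in\Theta_i$ and $\theta'\in\Theta_j$ with $i\ne j$, and put $a=(1-q)^N$. Then $e_\theta e_{\theta'}\nu^N=aQ^N$, where $Q$ is the normalized restriction of $\nu$ to $\Omega\setminus(H_\theta\cup H_{\theta'})$. On that set $Q\ge\nu$. Under $Q^N$, therefore, $V_i$ and $V_j$ have mean at most $\Gamma$, and every other $V_k$ has mean at most $a$. Jensen's inequality yields
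$$\int\frac{e_\theta e_{\theta'}}V\,d\nu^N\ge\frac a{(J-1)a+2\Gamma}.$$
Substituting in (14) gives $(1-\delta)^2\le2\Gamma/((J-1)a+2\Gamma)$. This implies (12), because $(1-\delta)^{-2}-1\le6\delta$ for $\delta\le\frac12$. Finally, $-\log(1-q)\le q/(1-q)$ gives (13). ∎

**Lemma 4 (Perforated ball).** Let $1\le m\le n$, $\lambda\le R/10$ and $D\ge R/2$. In $\mathbb R^m$, let $W_j=\mathring{\mathcal B}_w(c_j)\subseteq\mathcal B_{D-2\lambda}$ be a possibly empty family of balls with $6w$-separated centers. Put $A=\mathcal B_D\setminus\bigcup_jW_j$, and let $B=\mathcal B_u(x)$ with $u\le\lambda$.

(i) If $x\in A$, then $|B\cap A|\ge\frac12(1-\lambda/R)^n|B|$.

(ii) If $x\in W_j$, then $|B\cap A|\ge\frac12|B\setminus W_j|$.

*Proof.* Suppose first that $D-\lambda<\|x\|\le D$. Then $B$ misses every $W_j$. The volume $|B\cap\mathcal B_D|$ is nonincreasing in $\|x\|$, so we may take $\|x\|=D$. In that case $x+z\in\mathcal B_D$ whenever $\|z\|\le u$ and $\langle z,x\rangle\le-u^2/2$. These $z$ include a half-ball of radius $u-u^2/(2D)\ge(1-\lambda/R)u$, which proves (i) for such $x$.

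Now suppose that $\|x\|\le D-\lambda$, so that $B\subseteq\mathcal B_D$. For each $i$ with $x\notin W_i$, reflect $W_i$ in its tangent hyperplane at the boundary point nearest to $x$. This moves no point of $W_i$ farther from $x$. It therefore maps $B\cap W_i$ into $B\cap(\mathring{\mathcal B}_{3w}(c_i)\setminus W_i)$. These sets are disjoint subsets of $B\cap A$, so
$$|B\cap A|\ge\sum_{i:\,x\notin W_i}|B\cap W_i| .$$
Both claims follow. ∎

### D. Lower Bound in the Fine Regime

*Proof of Theorem 2, part 1.* We cut cavities from a ball and place a cone in each.

Take $\varsigma>s$ close to $s$. Let $c_1,\dots,c_J$ be a maximal $6\varsigma$-separated subset of $\mathcal B_{R-2\lambda-\varsigma}$ that contains the origin and the vertices of a regular heptagon inscribed in a great circle. This is possible because $R-2\lambda-s\ge0.7R\ge7s$ and $14\sin(\pi/7)>6$. Maximality and a comparison of volumes give $J\ge\max\{8,(R/(10s))^n\}$.

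Let $\mathcal C$ be a closed circular cone that fills the fraction $\kappa$ of the unit ball. It is convex, since $\kappa<\frac12$. With $A$ and $W_j$ as in Lemma 4 for $m=n$ and $w=\varsigma$, put
$$H_j=W_j\cap(c_j+\mathcal C),\qquad\Omega=A\cup\bigcup_jH_j .$$
Define $D$ by $D^n=R^n+(J-(J-1)\kappa)\varsigma^n$, so that $R\le D\le2R$. Each $S_j=\Omega\setminus H_j$ is then compact, with null boundary and volume $\omega_nR^n$. The point $c_j\in H_j$ is at distance $\varsigma$ from $S_j$.

At points of $A$, standardness of $S_j$ follows from Lemma 4(i) and (2). Let $x\in H_i$ with $i\ne j$, and let $B=\mathcal B_u(x)$ with $u\le\lambda$.

- If $u\le4\varsigma$, then $B$ meets no other cavity. Since $x+\mathcal C\subseteq c_i+\mathcal C$, the set $B\cap(x+\mathcal C)$ lies in $S_j$. Its volume is $\kappa|B|$.
- If $u>4\varsigma$, then $W_i\subseteq B$. Lemma 4(ii) gives $|B\cap S_j|\ge\frac12|B\setminus W_i|+\kappa|W_i|\ge\kappa|B|$.

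Apply (13) with one hole per class and $q=\rho\kappa(\varsigma/R)^n$. Letting $\varsigma\downarrow s$ proves (6). ∎

*Proof of Theorem 2, part 2.* The hard set is a stack of plates with thin circular windows. Each window is slightly wider than a hole. In high dimension, this leaves room for about $n^{n/2}$ positions of the hole with little mutual overlap.

It suffices to treat $\varepsilon\le1/16$ and to prove (7) with the prefactor $(1+\varepsilon)^{-5}$.

*Step 1: parameters.* Let $m=n-1$, and write points of $\mathbb R^n$ as $x=(x',x_n)$. Let $U=(U',U_n)$ be uniform in the unit ball. The density of $U_n$ is $b_n(1-z^2)_+^{m/2}$, where $b_n=\omega_m/\omega_n$. Gautschi's inequality for the gamma function gives
$$\sqrt{n/(2\pi)}\le b_n\le\sqrt{n/\pi}.$$
The variable $\|U'\|^2$ has law $\mathrm{Beta}(m/2,3/2)$, which is stochastically increasing in $m$. Hence
$$\mathbb P\bigl(\|U'\|\ge1/(1+\varepsilon)\bigr)\ge\chi$$
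for some $\chi\in(0,1]$ that depends only on $\varepsilon$. Put
$$\varsigma=(1+\varepsilon)^{1/n}s,\qquad w=(1+\varepsilon)\varsigma,\qquad h=\frac{(1+\varepsilon)^3\kappa\varsigma}{b_n},\qquad\phi=\frac{16\kappa}{\chi(1-\lambda/R)^n}.$$
By (2), $\phi\le16\sqrt\kappa/\chi$. Taking $C_\varepsilon$ large, we may therefore assume $\phi\le\frac14$ and $\kappa\le\varepsilon/6$. We then have $w\le0.11R$ and $h\le2\phi\varsigma\le\varsigma/2$.

*Step 2: the set $\Omega$.* Let $D=\max\{0.9R,c_\varepsilon\Lambda\}$, with $c_\varepsilon\in(0,1]$ chosen below. Let $L=\lfloor D/\varsigma\rfloor\ge8$. In $\mathbb R^m$, choose a maximal $6w$-separated set $\{c_j\}\subset\mathcal B_{D/2}$ that contains two antipodal boundary points. The windows $W_j=\mathring{\mathcal B}_w(c_j)$ lie in $\mathcal B_{D-2\lambda}$. Let $A\subset\mathbb R^m$ be as in Lemma 4, and for $0\le k<L$ define
$$I_k=[2k\varsigma,\,2k\varsigma+h],\qquad I=\bigcup_k[2k\varsigma,\,2k\varsigma+2\phi\varsigma],$$
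$$\Omega_0=(A\times I)\cup\bigcup_k(\mathcal B_D\times I_k).$$

Then
$$|\Omega_0|\le2\phi b_n\omega_nD^n\le\tfrac12\omega_nR^n .$$
If $D=0.9R$, the second inequality follows from $b_n(0.9)^n\le1$. If $D=c_\varepsilon\Lambda$, then $\kappa\Lambda^n\le R^n$ bounds the middle term by $(32/\chi)\sqrt n\,(10c_\varepsilon/9)^n\omega_nR^n$. A small $c_\varepsilon$, depending only on $\varepsilon$, therefore suffices.

Let $v=\omega_m\varsigma^mh$. Form $\Omega$ by adding to $\Omega_0$ the closed ball with center $(D+R)e_1$ and volume $\omega_nR^n+v-|\Omega_0|$. Its radius lies in $[R/2,R)$. It is thus disjoint from $\Omega_0$, and it is standard by Lemma 4(i) and (2). Moreover, $\Omega\subseteq\mathcal B_{3\Lambda}$.

*Step 3: the holes.* Let $\sigma=\sqrt{24\log n/m}$. Let $\Xi$ be a maximal $\sigma\varsigma$-separated subset of $\mathcal B_{\varepsilon\varsigma}\subset\mathbb R^m$, so that $\#\Xi\ge(\varepsilon/\sigma)^m$. The classes are the pairs $(j,k)$, and the holes of the class $(j,k)$ are
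$$H_\theta=\mathring{\mathcal B}_\varsigma(c_j+\xi)\times I_k\subseteq W_j\times I_k,\qquad\theta=(j,k,\xi),\quad\xi\in\Xi .$$
There are at least $\max\{2,(D/(12w))^m\}$ windows, so the number of classes satisfies
$$J\ge\max\{16,(D/(12w))^n\}.\tag{15}$$

The open cylinder $\mathring{\mathcal B}_\varsigma(c_j+\xi)\times((2k-1)\varsigma,(2k+1)\varsigma)$ meets $\Omega$ exactly in $H_\theta$. Hence $S_\theta$ is compact, and the point $(c_j+\xi,2k\varsigma)$ is at distance at least $\varsigma>s$ from it. The remaining hypotheses of Lemma 3 are immediate, except for standardness. We have
$$q=(1+\varepsilon)^4p\le\min\{\varepsilon,10^{-n}\}.$$

*Step 4: standardness.* Fix $x\in S_\theta\cap\Omega_0$ and $u\le\lambda$. We must show that $\Pi:=\mathbb P(x+uU\in S_\theta)\ge\kappa$.

For every $t\le\lambda$ we have $|I\cap[x_n-t,x_n+t]|\ge\phi t/2$. If $t\le4\varsigma$, the component of $I$ containing $x_n$ already contributes at least $\min\{t,2\phi\varsigma\}$. If $t>4\varsigma$, the interval contains a subinterval of $[0,2L\varsigma]$ of length $t$, and so at least $t/(4\varsigma)$ full periods of $I$.

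Given $U'$, the variable $U_n$ is uniform on a symmetric interval. Since $A\times I\subseteq S_\theta$, it follows that
$$\Pi\ge\frac\phi4\,\mathbb P(x'+uU'\in A).\tag{16}$$
The law of $U'$ is a mixture of uniform laws on centered balls, so Lemma 4 applies to the last probability. If $x'\in A$, then (16) and Lemma 4(i) give $\Pi\ge\kappa$.

Otherwise $x\in W_j\times I_k$ for some $j$ and $k$. Put $g=(w^2-\|x'-c_j\|^2)^{1/2}$.

Suppose first that $u\ge(1+\varepsilon)g$. With probability at least $\chi/2$, both $\langle U',x'-c_j\rangle\ge0$ and $u\|U'\|\ge g$ hold. Together they force $x'+uU'\notin W_j$. By (16) and Lemma 4(ii), $\Pi\ge\phi\chi/16\ge\kappa$.

Suppose next that $u<(1+\varepsilon)g$. Then $u\le u_0:=(1+\varepsilon)^2\varsigma$, and $\mathcal B_u(x')$ lies in $\mathcal B_D$ and meets no other window. The function $\psi(z)=\mathbb P(0\le U_n\le z)$ is nondecreasing and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi(z)\ge b_nz(1-nz^2)$. Since $h/u_0=(1+\varepsilon)\kappa/b_n$,
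$$\psi(2h/u_0)\ge2(1+\varepsilon)\kappa(1-30\kappa^2)\ge2\kappa .$$
Concavity gives $\psi(h/u_0)\ge\kappa$, and subadditivity gives $\mathbb P(x_n+uU_n\in I_k)\ge\psi(h/u)$. There are two cases.

- If $(j,k)$ is not the class of $\theta$, then $\mathcal B_u(x')\times I_k\subseteq S_\theta$. Hence $\Pi\ge\psi(h/u_0)\ge\kappa$.
- If $\theta=(j,k,\xi)$, then $\|x'-c_j\|\ge(1-\varepsilon)\varsigma$. Thus $g\le2\sqrt\varepsilon\,\varsigma\le\varsigma/2$ and $u\le u_0/2$. The half-space $\{y':\langle y'-x',x'-c_j-\xi\rangle\ge0\}$ misses $\mathring{\mathcal B}_\varsigma(c_j+\xi)$. Hence $\Pi\ge\frac12\psi(2h/u_0)\ge\kappa$.

So $S_\theta$ is $(\kappa,\lambda)$-standard.

*Step 5: the sample bound.* Two balls of radius $\varsigma$ with centers at least $\sigma\varsigma$ apart intersect inside a ball of radius $\varsigma(1-\sigma^2/4)_+^{1/2}$. Distinct holes of one class therefore share at most the fraction $e^{-m\sigma^2/8}=n^{-3}$ of their volume. Consequently
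$$\Gamma\le\frac1{\#\Xi}+e^{-Nq(1-n^{-3})}.$$
Let $\beta=\log\frac{J-1}{24\delta}$. By (15), $\beta\ge\log\frac54>\frac16$. Since $(1-q)^N\ge e^{-Nq(1+q)}$, inequality (12) implies at least one of
$$Nq(1+q)\ge\beta+\log\#\Xi,\qquad Nq(q+n^{-3})\ge\beta .$$
For $n\ge2$ we have $(10^{-n}+n^{-3})(1+3n\log n)\le1$. The second alternative thus gives $Nq\ge\beta(1+3n\log n)\ge\beta+\frac n2\log n$. In both cases,
$$(1+\varepsilon)^5Np\ge\beta+\min\Bigl\{\frac n2\log n,\ \frac m2\log\frac{\varepsilon^2m}{24\log n}\Bigr\}.$$
The minimum is at least $\frac n2\log\frac n{\log n}-O_\varepsilon(n)$. By (15) and $D\ge c_\varepsilon\Lambda$, we also have $\beta\ge\log\frac{(\Lambda/s)^n}\delta-O_\varepsilon(n)$. This proves (7). ∎

### E. The Saturated Regime

Suppose that a ball of radius $a$ is $(\kappa,\lambda)$-standard and that $J=\lfloor(R/a)^n\rfloor\ge2$. A ball of volume $\omega_nR^n/J$ is a union of balls of radius $a$, so it is standard too. Let $\Omega$ consist of $J+1$ balls of this volume at mutual distance greater than $s$. Take $J$ of them as holes, one per class. Then (13) applies with $q=\rho/J$ and gives (8) for this value of $J$. It remains to choose $a$.

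*Proof of Theorem 3.* For $x\in\mathcal B_a$, convexity makes $|\mathcal B_u(x)\cap\mathcal B_a|/u^n$ nonincreasing in $u$. It is therefore enough to check standardness at $u=\lambda$.

If $\kappa\le2^{-n}$, take $a=\kappa^{1/n}\lambda\le\lambda/2$. Then $\mathcal B_\lambda(x)$ contains all of $\mathcal B_a$, whose volume is $\kappa\omega_n\lambda^n$.

Otherwise take $a=(2\kappa)^{1/n}\lambda$, which is at most $\lambda/\sqrt2$ by (3). Then $\mathcal B_\lambda(x)$ contains $\{y\in\mathcal B_a:\langle x,y\rangle\ge0\}$, whose volume is at least $\kappa\omega_n\lambda^n$.

In the two cases, $(R/a)^n$ equals $M$ and $M/2$, respectively. ∎

*Proof of Proposition 1.* Rescale so that $\lambda=1$.

*Lower bound.* Let $a=1/(2\cos\alpha)$. If $\|x\|=a$, $\|z\|\le1$ and $\langle z,x\rangle\le-a\|z\|\cos\alpha$, then $\|x+z\|\le a$. So $\mathcal B_a$ satisfies Definition 1 at its boundary points. It then does so at all its points, because $|\mathcal B_u(x)\cap\mathcal B_a|$ is nonincreasing in $\|x\|$. Now (8) with $J=\lfloor(2R\cos\alpha)^n\rfloor$ gives $N^*\ge J+1$ for large $n$.

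*Upper bound.* The integral formula for $\vartheta_n$ gives $\kappa^{1/n}\to\sin\alpha$, so $\kappa^{2/n}\ge\frac12$ for large $n$. Fix an instance and a point $x\in S_0$. For $k\ge1$ let $A_k=S_0\cap\mathcal B_k(x)$, and write $|A_k|=\omega_na_k^n$. Standardness gives $a_k^2\ge\frac12$.

We use the following case of Riesz's rearrangement inequality [14, Thm. 3.7]: among sets $A$ of a given volume, a ball maximizes $\int_A|\mathcal B_1(y)\cap A|\,dy$. Every $y\in A_k$ satisfies $|\mathcal B_1(y)\cap A_{k+1}|\ge\kappa\omega_n$. With $b=a_{k+1}$, it follows that
$$\kappa\omega_n^2a_k^n\le\int_{\mathcal B_1}|\mathcal B_b\cap\mathcal B_b(z)|\,dz\le n\omega_n^2\int_0^1t^{n-1}\Bigl(b^2-\frac{t^2}4\Bigr)^{n/2}dt .$$
Since $b^2\ge\frac12$, the function $t^2(b^2-t^2/4)$ increases on $[0,1]$, and $b^2\le2(b^2-\frac14)$. The last integral is therefore at most $\sqrt2\,(b^2-\frac14)^{n/2}$. Thus
$$a_{k+1}^2\ge\tfrac14+\sigma_na_k^2,\qquad\sigma_n:=\bigl(\kappa/(\sqrt2\,n)\bigr)^{2/n}\to\sin^2\alpha .$$
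Iterating gives $a_k^2\ge\frac14\sum_{i=0}^{k-1}\sigma_n^i$. For a suitable $k$ and all large $n$, we obtain $a_k\ge1/((2+\varepsilon)\cos\alpha)$, uniformly in $x$ and in the instance.

Put $M'=((2+\varepsilon)R\cos\alpha)^n$. A maximal $2k$-separated subset of $S_0$ has at most $M'$ points. The ball of radius $k$ around each has mass at least $\rho/M'$. For $s\ge3k$, a union bound and Lemma 1(iii) give $N^*\le\lceil(M'/\rho)\log(M'/\delta)\rceil$. Taking $n$th roots completes the proof. ∎

### F. Matching the Bounds

*Proof of Corollary 1.* Condition (2) gives $M\ge2\cdot10^n$, and so $n\le\log M$. Part 2 now follows directly from (5) and (8).

For part 1, let $\mathcal L=\log(M/\delta)+\frac n2\log n$, and consider the ratio $pN^*/\mathcal L$. By (4) with $\varepsilon=\frac12$, it is bounded above by an absolute constant. By (6), it is at least $\log(7/6)/(2\mathcal L)$, so it is bounded below whenever $\mathcal L$ is bounded.

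It remains to study sequences of parameters with $\mathcal L\to\infty$. Along any such sequence, $n$ and $n\log\log n$ are $o(\mathcal L)$. Letting $\varepsilon\downarrow0$ in (4) shows that the upper limit of the ratio is at most $1$. For the lower limit, pass to a subsequence of one of two kinds.

- If $\kappa\to0$, then (7) with $\Lambda=R\kappa^{-1/n}$ eventually applies for every $\varepsilon$. The ratio tends to $1$.
- If $\kappa$ is bounded below, the logarithm in (6) is at least $\log(M/\delta)-O(n)$. For bounded $n$, the ratio again tends to $1$. In general, (2) gives $e^{-2n\lambda/R}\ge2\kappa$, so $R/\lambda$ is at least a constant multiple of $n$. Then $\log M\ge n\log n-O(n)$, and the lower limit of the ratio is at least $\frac23$.

No sequence drives the ratio to zero, so it has an absolute positive lower bound. If $\kappa\le\kappa_n$, a lower bound on $\kappa$ forces $n$ to be bounded, by (3). Hence the ratio tends to $1$ along every sequence with $M\to\infty$ in which $\kappa\le\kappa_n$ or $n$ is fixed. This is the asserted uniform convergence. ∎
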